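# Unlimited Storage Does Not Prevent Forgetting: Cell-Probe Bounds for Online Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online continual learners lose past knowledge even when they keep all past data. Cai, Koltun and Sener (2022) attribute this to limited computation, but their analysis is an upper bound for SGD. We prove lower bounds for every learner in an external-memory model. The learner may store anything, in unlimited quantity, and computes for free in a bounded workspace. Its budget is $B$ accesses to example-sized storage cells per time step.

For noise-free classification with VC dimension $v$, sufficiently long examples and $B=O(T/v)$, the worst-case held-out error on the past after $T$ steps is $\tilde\Theta(\sqrt{v/(BT)})$. Offline training within the same total budget achieves $\tilde O(v/T)$. The lower bound allows arbitrary predictors, which may make up to $\sqrt{BT/v}$ further accesses per prediction.

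For learners that output a bounded linear model under the hinge loss, in sufficiently high dimension and with $B\le\sqrt T$, the optimal excess loss is $\tilde\Theta((BT)^{-1/3})$, against $O(T^{-1/2})$ offline. This bound holds on average over time and under an amortized budget. It is attained by pure replay with a moving average. Neither lower bound relies on a complexity conjecture.

## 1 Introduction

In online continual learning (OCL), data arrives from a changing distribution and only a limited amount of work is allowed at each time step. *Information retention* is the performance of the current model on fresh data from all distributions seen so far. Poor retention is usually explained by a lack of storage, and memory lower bounds support this explanation (Chen et al., 2022).

Storage is not the whole explanation. Cai et al. (2021) observed poor retention with a replay buffer that holds the entire history. Cai et al. (2022) argued that limited computation is a separate obstacle. They proposed to train on uniform samples from the history (*pure replay*) and to deploy a moving average of the SGD iterates. They also noted that their analysis lacks a lower bound.

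This leaves open whether the obstacle belongs to SGD or to the problem. A learner with unlimited storage can do much more than replay. It can keep checkpoints, cache gradients, distill synthetic examples, build search indices and consult them at prediction time. A lower bound for gradient methods excludes none of these strategies.

We study a model that contains all of them. Storage is an unbounded table of cells, each the size of one example, with arbitrary contents. Computation inside a bounded workspace is free, and only accesses to the table are counted. We determine the optimal retention, up to logarithmic factors, in two settings.

| Setting | Offline, $T$ accesses in total | Online, $B$ accesses per step |
|---|---|---|
| Noise-free classification, worst class of VC dimension $v$, any predictor, $B=O(T/v)$ | $\tilde O(v/T)$ | $\tilde\Theta\big(\sqrt{v/(BT)}\big)$ |
| Hinge loss, bounded linear model, $B\le\sqrt T$ | $O(T^{-1/2})$ | $\tilde\Theta\big((BT)^{-1/3}\big)$ |

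The first lower bound concerns a prescribed step $T$ under a strict per-step budget. It needs examples of $\Omega(\sqrt{BT/v}\log T)$ bits and a workspace of at most $\sqrt{vBT}$ cells. The second holds on average over time. It needs dimension $\Omega((BT\log T)^{2/3})$ and a workspace of at most $(BT)^{2/3}/\log T$ cells.

Under these conditions, a constant budget makes retention polynomially worse than offline training, however the storage is organized. Uniform replay is already nearly optimal.

## 2 Related Work

**OCL under a computation budget.** Besides Cai et al. (2021, 2022), Ghunaim et al. (2023) evaluate continual learners under real-time constraints. Prabhu et al. (2023) drop the storage limit and predict by nearest-neighbor retrieval. These works motivate our model.

**Memory lower bounds.** Knoblauch et al. (2020) show that optimal continual learning generally requires perfect memory. The closest work to ours is Chen et al. (2022), who prove that memory must grow linearly with the number of tasks, even for improper learners. We borrow their idea of tasks supported on lines over a finite field, one of which later becomes an exception. A memory bound does not prevent a learner from storing every task and fetching the relevant one. Our construction hides *which* task is relevant.

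**Optimization over a growing dataset.** Mavrothalassitis et al. (2024) bound the gradient complexity of minimizing all prefixes of a strongly convex finite sum. Their lower bounds apply to a class of linear-span methods. Jiang et al. (2023) prove time lower bounds for dynamic least squares under the online matrix-vector conjecture. The exponent $1/3$ also appears in non-stationary stochastic optimization (Besbes et al., 2015), where the obstacle is statistical.

**Data structure lower bounds.** Our model is the cell-probe model (Yao, 1981) with large cells, as in external memory (Aggarwal & Vitter, 1988). We use the reduction to asymmetric communication of Miltersen et al. (1998) and a direct-sum argument in the style of Bar-Yossef et al. (2004). Lemma 3 is a spectral incidence bound of a familiar kind (Vinh, 2011). Lemma 5 is an approximate, real-valued counterpart of bounds for exact matrix-vector products over large fields (Clifford et al., 2015). Our upper bounds use standard tools.

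## 3 Preliminaries

This section defines the learner and the metric. Logarithms are in base 2, and $c,C>0$ denote absolute constants.

**Problem definition.** Unknown distributions $\pi_1,\dots,\pi_T$ are fixed in advance. At each time step $t$:

1. The environment independently draws $(x_t,y_t)\sim\pi_t$ and reveals it.
2. The example is appended to storage at no cost.
3. The learner updates its workspace and its storage.

**Resources.** A learner is any procedure that satisfies the following conditions.

- **A1 (Unlimited storage).** Storage is an initially blank table of $w$-bit cells, addressed by arbitrary finite strings. An example occupies one cell. A *probe* reads or overwrites one cell.
- **A2 (Bounded workspace).** The learner keeps $m$ cells of workspace. Between probes it may compute any function of the workspace, the current example, the time and an infinite read-only random string.
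- **A3 (Bounded access).** A *real-time* learner makes at most $B$ probes per step, where $B\ge1$ is an integer. An *amortized* learner makes at most $BT$ probes in total.
- **A4 (Prediction).** A prediction is computed from the test input and the workspace, with at most $q$ further reads.

A gradient step on a replayed example costs one probe. Every real-time learner is also amortized.

**Evaluation protocol.** The retention loss of a predictor $f$ at step $t$ is
$$R_t(f)=\frac1t\sum_{s=1}^t\mathbb E_{(x,y)\sim\pi_s}\big[\mathrm{loss}(f(x),y)\big].$$

*Classification:* The loss is the 0-1 loss, so $1-R_t$ is the population version of the retention metric of Cai et al. (2022). A stream is *realizable* by a class $\mathcal H$ if one $h\in\mathcal H$ has zero loss under every $\pi_t$. The learner's predictor $f_t$ need not belong to $\mathcal H$.

*Linear models:* Inputs lie in the unit ball of $\mathbb R^d$, labels are $\pm1$, and the loss is $(1-y\langle\theta,x\rangle)_+$. After step $t$, the workspace determines a model $\theta_t\in\Theta=\{\theta:\|\theta\|\le3\}$. Its excess loss is
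$$\mathcal E_t=R_t(\theta_t)-\min_{\theta\in\Theta}R_t(\theta).$$
Here $w$ is a fixed constant multiple of $d\log T$, large enough that a cell holds a label and any vector of $\Theta$ to accuracy $T^{-10}$.

## 4 Method

We first state the lower bounds and then give replay methods that nearly match them. All proofs are in the appendix.

### 4.1 Limits on Information Retention

**Theorem 1.** *There are constants $c,C$ such that the following holds. Let $v\ge5$, $1\le B\le cT/v$ and $\rho=\sqrt{BT/v}$. Suppose that*
$$w\ge C\rho\log T,\qquad m\le v\rho,\qquad q\le\rho .$$
*There is a class of VC dimension at most $v$, with examples that fit in a cell, such that every real-time learner has, on some realizable stream,*
$$\mathbb E\,R_T(f_T)\ \ge\ c\sqrt{\frac{v}{BT}}.$$

In the hard stream (Appx. B), each old task consists of lines labeled negative. The last task consists of planes labeled positive. Some planes contain an old line, which must remain negative. The new samples almost never land on that line, so the learner has to find it in storage. We show that no data structure finds it substantially faster than a scan of the old tasks.

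Theorem 1 describes the moment after a new task arrives. The next result shows that the loss can also be persistent.

**Theorem 2.** *There are constants $c,C$ such that the following holds for linear models. Let $T\ge C$, $1\le B\le\sqrt T$, $d\ge C(BT\log T)^{2/3}$ and $m\le(BT)^{2/3}/\log T$. Every amortized learner has, on some stream,*
$$\frac1T\sum_{T/2<t\le T}\mathbb E\,\mathcal E_t\ \ge\ c\,(BT\log T)^{-1/3}.$$

Here the old data couples two groups of weights through a random matrix (Appx. C). Each new task rewards a move in the first group. To collect the reward without harming the old data, the learner must move the second group by an approximate matrix-vector product. This takes almost as many probes as reading the matrix.

Within their stated ranges, the theorems have three consequences.

- **P1** With constant $B$, no use of storage recovers the offline rate.
- **P2** In classification, retention error $\varepsilon$ requires $\Omega(v/\varepsilon)$ probes per $\varepsilon T$ steps. This is the size of a training set for learning from scratch to error $\varepsilon$.
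- **P3** For linear models, keeping even $(BT)^{2/3}/\log T$ moving averages or other model copies in the workspace cannot improve the exponent $1/3$.

### 4.2 Pure Replay with a Moving Average

Let $\eta=(BT)^{-1/3}$ and $\gamma=1-\eta^2$, and start from $\theta=\theta^{MA}=0$. At each time step, repeat the following $B$ times. Read a uniformly random stored example, compute a subgradient $g$ of its loss at $\theta$, and set
$$\theta^{MA}\leftarrow\gamma\theta^{MA}+(1-\gamma)\theta,\qquad \theta\leftarrow\mathrm{Proj}_\Theta(\theta-\eta g).$$
Deploy $\theta^{MA}$. This is the method of Cai et al. (2022) with a fixed learning rate and a fixed averaging weight.

**Theorem 3.** *For linear models in any dimension and $1\le B\le\sqrt T$, this real-time learner uses $m=O(1)$ and has $\mathbb E\,\mathcal E_t=O((BT)^{-1/3})$ for every stream and every $t\in[T/2,T]$.*

### 4.3 Pure Replay with Boosting

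For classification, divide time into epochs. In each epoch, draw a uniform sample from the history and fit it by boosting (Freund, 1995). Deploy the resulting majority vote during the next epoch. Appx. D gives the details.

**Theorem 4.** *Let $\mathcal H$ have VC dimension at most $v$, with examples that fit in a cell. Let $w\ge\log T$ and $1\le B\le T/v$. There is a real-time learner with $m=O(v\log T)$ and $q=0$ such that, for every realizable stream and every $t\in[T/2,T]$,*
$$\mathbb E\,R_t(f_t)=O\Big(\sqrt{\tfrac{v}{BT}}\,\log^2T\Big).$$

## 5 Conclusion

Limited access to storage causes forgetting even when storage itself is unlimited. We determined the size of this effect, up to logarithmic factors, for worst-case VC classes and for high-dimensional linear models. In the second setting, pure replay with a moving average is nearly optimal among all learners in our model.

The results have limitations. We count accesses to example-sized cells, so the theorems are not running-time bounds for algorithms that make many scattered word-sized accesses. Theorem 1 uses an algebraic class and a strict per-step budget. Theorem 2 requires the learner to output a linear model. Removing these restrictions is left open.

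## A From Learners to Communication Protocols

We cut the stream at a step $t_0$. Bob holds the past and Alice holds what follows. Let $L=\lceil3\log(2BT)\rceil$, which is $O(\log T)$ in both theorems.

**Lemma 1.** *Suppose that Bob's input and public coins determine the first $t_0$ examples. Suppose that Alice's input and public coins determine the later examples and any test input. For every amortized learner and every $J\le2BT$, there is a public-coin protocol with the following properties.*

- *Bob sends $mw$ bits. Then $J$ rounds follow, in each of which Alice sends $L$ bits and Bob sends $w+1$ bits.*
- *With probability at least $1-1/T$, Alice reproduces the learner's run after step $t_0$, until it attempts a $(J+1)$-st probe.*

*Proof.* Make the learner's random string public, together with a uniformly random hash function from addresses to $L$-bit strings. Bob runs the first $t_0$ steps and sends the workspace. Alice continues the run and keeps her own record of the cells she writes.

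To read any other cell, she sends the hash of its address. Bob returns the contents of his first non-blank cell with that hash, or reports that there is none. Unused rounds are padded.

Bob has at most $T+BT\le2BT$ non-blank cells. The addresses in the true run do not depend on the hash. The simulation is correct unless one of its first $J$ addresses collides with a different non-blank address. This has probability at most $(2BT)^2\,2^{-L}\le1/T$. ∎

In the information bounds below, we fix the public coins and average over them at the end. We use three standard facts.

**Lemma 2.** *Consider a deterministic protocol with fixed message lengths, independent inputs $X$ (Alice) and $Y$ (Bob), and transcript $\Pi$.*

1. *$X$ and $Y$ are independent given any prefix of $\Pi$.*
2. *Given a prefix, the information that a continuation carries about $X$ is at most the number of bits Alice sends in it. The same holds for $Y$ and Bob.*
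3. *If $Z_1,\dots,Z_n$ are independent, then $\sum_iI(Z_i;\Pi)\le I(Z_1,\dots,Z_n;\Pi)$.*

*Proof.* The inputs that produce a given prefix form a product set, which gives 1. By 1, each message of Bob is independent of $X$ given the preceding messages, so the chain rule gives 2. Subadditivity of conditional entropy gives 3. ∎

## B Proof of Theorem 1

### B.1 The class

Let $b=\lfloor w/4\rfloor$, and let $\mathbb F$ be the field with $p=2^b$ elements. We use the following lines and planes in $\mathbb F^3$:
$$\ell=\{(s,\ y_0+y_1s,\ z_0+z_1s):s\in\mathbb F\},\qquad U=\{(s,y,z):z=uy+u_0+u_1s\}.$$
We identify $\ell$ with $(y_0,y_1,z_0,z_1)\in\mathbb F^4$. Let $\mathcal H_1$ consist of the indicators of all sets $U$ and $U\setminus\ell$.

*The VC dimension of $\mathcal H_1$ is at most 5.* A shattered set lies in a plane, since it can be labeled all positive.

Suppose it has three non-collinear points. Labeling them positive determines the plane. If there were three more points, labeling those negative would force them to be collinear. Labeling exactly two of them negative would then be impossible.

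Suppose instead that the set is collinear. Two positive points place its whole line in $U$, and two negative points make that line the removed one. So the set has at most three points.

Let $r=\lfloor v/5\rfloor\ge v/10$. The domain is $[r]\times\mathbb F^3$, and a member of $\mathcal H$ chooses a member of $\mathcal H_1$ separately on each of the $r$ *components*. Its VC dimension is at most $5r\le v$. An example takes $3b+\lceil\log r\rceil+1\le w$ bits.

### B.2 A line inside a plane is hard to detect

A *flag* is a pair $a=(U,x)$ with $x=(s,y,z)\in U$. We identify it with $(u,s,u_0,u_1,y)\in\mathbb F^5$. We define two couplings of a flag with a uniform line.

- **Line coupling.** Choose $u,s$ uniformly and set
$$(u_0,u_1,y)=M_{u,s}\ell:=(z_0-uy_0,\ z_1-uy_1,\ y_0+y_1s).$$
Then $U$ is a uniform plane containing $\ell$, and $x$ is uniform on $\ell$.
- **Plane coupling.** Do the same, and then resample $y$ uniformly. Then $x$ is uniform on $U$.

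The linear map $M_{u,s}$ is surjective, so the flag is uniform in both couplings. The pair $(U,\ell)$ has the same law in both.

**Lemma 3.** *In either coupling, for all real functions $f$ and $g$,*
$$\big|\mathbb E[f(a)g(\ell)]-\mathbb Ef\,\mathbb Eg\big|\le\sqrt{2/p}\ \|f\|_2\|g\|_2,$$
*where the norms are taken under the uniform distributions.*

*Proof.* Consider the line coupling, and let $f_{u,s}(\ell)=f(u,s,M_{u,s}\ell)$. The kernel of $M_{u,s}$ is spanned by $(-s,1,-us,u)$, and $f_{u,s}$ is invariant under translation by this kernel. Hence its Fourier coefficient at $\omega\in\mathbb F^4$ vanishes unless
$$\omega\cdot(-s,1,-us,u)=0.$$
For $\omega\ne0$, the left side is a nonzero polynomial of degree at most 2 in $(u,s)$. It vanishes with probability at most $2/p$.

Let $F=\mathbb E_{u,s}f_{u,s}$. By Cauchy–Schwarz, for $\omega\ne0$,
$$|\hat F(\omega)|^2\le\frac2p\,\mathbb E_{u,s}|\hat f_{u,s}(\omega)|^2 .$$
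Parseval's identity gives $\mathrm{Var}(F)\le(2/p)\|f\|_2^2$. Since $\mathbb E[f(a)g(\ell)]=\mathbb E[Fg]$ and $\mathbb EF=\mathbb Ef$, the claim follows from Cauchy–Schwarz.

For the plane coupling, apply this bound to the average of $f$ over $y$. That function has the same mean and no larger norm. ∎

**Lemma 4.** *In a deterministic protocol, let Alice hold a flag $a$ and further input $X'$. Let Bob hold a line $\ell$ and further input $Y'$. Let $Q$ be the law of the transcript when all four are independent and $a,\ell$ are uniform. Let $P$ be its law when $(a,\ell)$ instead follows either coupling. Then*
$$\mathrm{TV}(P,Q)\le\frac4b\big(I(a;\Pi)+I(\ell;\Pi)+2\big)+2p^{-1/4},$$
*where information is measured under $Q$.*

*Proof.* Fix a transcript $\sigma$ with $Q(\sigma)>0$. Its inputs form a product set, so
$$\Pr[\Pi=\sigma\mid a,\ell]=Q(\sigma)f(a)g(\ell).$$
Here $f$ and $g$ are the densities of $a$ and $\ell$ given $\sigma$ under $Q$, relative to the uniform distributions. Thus $P(\sigma)/Q(\sigma)=\mathbb E[f(a)g(\ell)]$, with the expectation taken under the coupling.

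Let $f'=f\,\mathbf 1[f\le p^{1/4}]$, and define $g'$ in the same way. Since $x\log x\ge-1$,
$$1-\mathbb Ef'\le\frac4b\big(\mathbb E[f\log f]+1\big),\qquad\|f'\|_2^2\le p^{1/4},$$
and likewise for $g'$. Lemma 3 gives
$$\frac{P(\sigma)}{Q(\sigma)}\ge\mathbb E[f'(a)g'(\ell)]\ge1-(1-\mathbb Ef')-(1-\mathbb Eg')-2p^{-1/4}.$$
Now use $\mathrm{TV}(P,Q)=\sum_\sigma(Q(\sigma)-P(\sigma))_+$. The averages of $\mathbb E[f\log f]$ and $\mathbb E[g\log g]$ over $\sigma\sim Q$ are $I(a;\Pi)$ and $I(\ell;\Pi)$. ∎

### B.3 The stream

Let $K$ be a large constant, $n=\lceil K\rho\rceil$ and $\tau=\lfloor T/(n+1)\rfloor$. We will choose $K$ first, then $C$ large and $c$ small. The assumptions give $T\ge5/c$ and $1\le\rho\le\sqrt c\,T$. Hence $n+1\le T$ and $\tau/T\ge1/(2(n+1))$.

Draw independent uniform lines $\ell_{j,i}$ for $j\in[r]$ and $i\in[n]$. Independently for each component $j$, draw a flag $a_j=(U_j,x_j)$ as follows.

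- With probability $1/2$, the component is *planted*. Choose a uniform $i_j\in[n]$, and draw $a_j$ from the plane coupling with $\ell_{j,i_j}$. The positive set on this component is $U_j\setminus\ell_{j,i_j}$.
- Otherwise, $a_j$ is uniform and independent of the lines. The positive set is $U_j$.

The stream consists of $n+1$ consecutive tasks of $\tau$ steps each, with leftover steps added to the first task. Every task draws a uniform component $j$. Task $i\le n$ then draws a uniform point of $\ell_{j,i}$, and the last task draws a uniform point of $U_j$. Labels follow the positive sets above, so the stream is realizable. The points $x_j$ serve only as test inputs.

Consider the *idealized* run in which all old examples are labeled negative and all examples of the last task positive. Each label is changed with probability at most $1/p$. Indeed, a point on a planted line is always negative. A point on any other line is uniform in $\mathbb F^3$ and independent of $U_j$. A point of the last task hits a planted line with probability at most $1/p$. So the two runs differ with probability at most $T/p$.

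Give Bob the lines and Alice the flags, and apply Lemma 1 to the idealized run at $t_0=T-\tau$. Let $\Pi^0$ be the transcript of the last task, padded to $B\tau$ rounds. Let $\Pi^j$ extend it by the prediction at $(j,x_j)$, after which Alice announces the predicted label.

Alice and Bob send at most $\alpha_0$ and $\beta_0$ bits in $\Pi^0$, and $\alpha_1$ and $\beta_1$ bits in the extension, where
$$\alpha_0=B\tau L,\quad\beta_0=(B\tau+m)(w+1),\quad\alpha_1=qL+1,\quad\beta_1=q(w+1).$$
Both $B\tau$ and $m$ are at most $v\rho\le10r\rho$. Also $q\le\rho$ and $w+1\le5b$. Therefore
$$\Gamma:=\frac{\alpha_0}r+\alpha_1+\frac{\beta_0}{rn}+\frac{\beta_1}n\ \le\ 12\rho L+\frac{105\,b}K.\tag{1}$$

### B.4 Summing over components

Let $W$ record the set of planted components and, for each of them, the triple $(i_j,\ell_{j,i_j},a_j)$. Given $W$, all remaining flags and lines are independent and uniform. Write $I_W$ for mutual information under this conditional law. For an unplanted $j$, define
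$$\Lambda_j(W)=I_W(a_j;\Pi^j)+\frac1n\sum_{i=1}^nI_W(\ell_{j,i};\Pi^j).$$

By Lemma 2,
$$I_W(a_j;\Pi^j)\le I_W(a_j;\Pi^0)+\alpha_1,$$
$$\sum_iI_W(\ell_{j,i};\Pi^j)\le I_W(\ell_{j,1},\dots,\ell_{j,n};\Pi^0)+\beta_1 .$$
Summed over unplanted $j$, the two terms involving $\Pi^0$ are at most $\alpha_0$ and $\beta_0$, again by Lemma 2. Hence $\sum_{j\text{ unplanted}}\Lambda_j(W)\le r\Gamma$ for every $W$. Each component is unplanted with probability $1/2$, so
$$\frac1r\sum_j\mathbb E\big[\Lambda_j(W)\mid j\text{ unplanted}\big]\le2\Gamma.\tag{2}$$

The instance conditioned on $j$ being planted can be generated in three steps. Draw $W$ conditioned on $j$ being unplanted, choose $i$ uniformly, and give $(a_j,\ell_{j,i})$ the plane coupling. Let $p_j^{\rm plane}$ be the probability that Alice then announces a positive label. Define $p_j^{\rm line}$ in the same way with the line coupling.

Lemma 4 compares both experiments with the same unplanted experiment. Together with (2), it gives
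$$\frac1r\sum_j\big(p_j^{\rm plane}-p_j^{\rm line}\big)\le\frac{16(\Gamma+1)}b+4p^{-1/4}\le\frac14 .$$
The last inequality follows from (1) when $K$ and $C$ are large.

For a planted $j$, let $e_j$ be the error of $f_T$ on a uniform point of $U_j$, plus its error on a uniform point of $\ell_{j,i_j}$. The first point is positive with probability $1-1/p$, and the second is always negative. Accounting for the idealization and the hashing in both experiments,
$$\frac1r\sum_j\mathbb E[e_j\mid j\text{ planted}]\ge1-\frac14-\frac1p-2\Big(\frac Tp+\frac1T\Big)\ge\frac12 .$$

Every pair of a task and a component has weight at least $\tau/(rT)$ in $R_T$. Therefore
$$\mathbb E\,R_T(f_T)\ge\frac\tau{4T}\ge\frac1{8(n+1)}=\Omega(1/\rho).$$
Some fixed choice of the lines, planes and planted indices attains this average. ∎

## C Proof of Theorem 2

### C.1 Approximate matrix-vector products

**Lemma 5.** *Let $D\ge k$. Bob holds a uniform $A\in\{\pm D^{-1/2}\}^{k\times D}$, and Alice holds an independent uniform $z\in\{\pm k^{-1/2}\}^k$. Suppose that Alice sends $\alpha$ bits, Bob sends $\beta$ bits, and Alice outputs $\phi$ with $\|\phi\|\le1$. Then*
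$$\mathbb E\langle A^\top z,\phi\rangle=O\Big(\sqrt{\frac\alpha k}+\sqrt{\frac\beta{kD}}\Big).$$

*Proof.* Let $\bar A=\mathbb E[A\mid\Pi]$. The output depends only on $(z,\Pi)$, and $A$ is independent of $z$ given $\Pi$. Hence
$$\mathbb E\langle A^\top z,\phi\rangle=\mathbb E\langle\bar A^\top z,\phi\rangle\le\mathbb E\|\bar A^\top z\|.$$

Pinsker's inequality gives $\mathbb E\bar A_{ij}^2\le2I(A_{ij};\Pi)/D$. By Lemma 2, $\mathbb E\|\bar A\|_F^2\le2\beta/D$.

A $k\times D$ matrix of independent signs has operator norm $O(\sqrt k+\sqrt D+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5). With Jensen's inequality, this gives $\mathbb E\|\bar A\|_{\rm op}^2\le\mathbb E\|A\|_{\rm op}^2=O(1)$.

Fix a matrix $M\ne0$ with singular values $s_i$, and let $\lambda=1/(4\|M\|_{\rm op}^2)$. For a uniform sign vector $\zeta$ and a standard Gaussian vector $g$,
$$\mathbb E\,e^{\lambda\|M^\top\zeta\|^2}=\mathbb E\,e^{\sqrt{2\lambda}\langle Mg,\zeta\rangle}\le\mathbb E\,e^{\lambda\|Mg\|^2}=\prod_i(1-2\lambda s_i^2)^{-1/2}\le e^{2\lambda\|M\|_F^2}.$$

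Let $\kappa(\Pi)$ be the relative entropy, in nats, of the law of $z$ given $\Pi$ with respect to the uniform law. The variational inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^F$ yields
$$k\,\mathbb E\big[\|\bar A^\top z\|^2\mid\Pi\big]\le2\|\bar A\|_F^2+4\|\bar A\|_{\rm op}^2\,\kappa(\Pi).$$
By Lemma 2, $\mathbb E\kappa(\Pi)\le\alpha$. Take square roots, average over $\Pi$, and apply Cauchy–Schwarz. ∎

### C.2 The stream

For a large constant $K$, set
$$k=\lceil K(BT\log T)^{2/3}\rceil,\quad D=d-k-1,\quad T_0=\lceil T/2\rceil,\quad\tau=\Big\lfloor\frac{T_0}{6\sqrt k}\Big\rfloor .$$
When $C$ is large in terms of $K$, we have $D\ge\max(256k,d/2)$ and $\tau\ge T_0/(12\sqrt k)$.

Write $\theta=(\theta^0,\mu,\phi)\in\mathbb R\times\mathbb R^k\times\mathbb R^D$. Draw $A$ as in Lemma 5, with rows $A_i$. Let $e_i$ be the standard basis of $\mathbb R^k$.

**Old data.** During the first $T_0$ steps, $\pi_t$ is uniform over $i\in[k]$ and over the three examples
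$$\big(\tfrac12(1,-e_i,A_i),+1\big),\qquad\big(\tfrac12(1,e_i,-A_i),+1\big),\qquad\big(\tfrac12(1,0,0),-1\big).$$
Let $g=1-\theta^0/2$ and $u_i=(A\phi-\mu)_i/2$. The three losses sum to
$$(g-u_i)_++(g+u_i)_++(2-g)_+\ge2+|u_i|,$$
with equality when $g=0$. So the expected loss on old data is at least
$$\frac23+\frac{\|A\phi-\mu\|_1}{6k},$$
with equality when $\theta^0=2$.

**New tasks.** Next come $N=\lfloor(T-T_0)/(2\tau)\rfloor$ phases of $2\tau$ steps. Together they cover at least $T/4$ steps. Any remaining steps are arbitrary.

Each phase draws a fresh $z$ as in Lemma 5. It presents the input $(0,z,0)$ with label $+1$ for $\tau$ steps, and then with label $-1$ for $\tau$ steps. Two opposite examples have total loss at least 2, with equality when $\|\mu\|\le1$.

Fix a step $t$ in a phase. Let $n_t\le\tau$ be the number of unpaired positive examples. Let $b_t$ be $2T_0/3$ plus twice the number of opposite pairs so far.

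We have $\langle z,\mu\rangle\le\langle z,A\phi\rangle+\|A\phi-\mu\|_1/\sqrt k$ and $n_t/\sqrt k\le T_0/(6k)$. So every $\theta$ satisfies
$$tR_t(\theta)\ge b_t+\frac{T_0}{6k}\|A\phi-\mu\|_1+n_t(1-\langle z,\mu\rangle)\ge b_t+n_t\big(1-\langle A^\top z,\phi\rangle\big).\tag{3}$$

As a comparator, use $(2,z,A^\top z)$ if $\|A^\top z\|\le2$, and $(2,0,0)$ otherwise. In either case it lies in $\Theta$. Since $\mathbb E\|A^\top z\|^2=1$, the second case has probability at most $1/4$.

Moreover, $\mathbb E\|(AA^\top-I)z\|^2=(k-1)/D$, so $\mathbb E\|(AA^\top-I)z\|_1\le k/\sqrt D$. Therefore
$$\mathbb E\min_{\theta\in\Theta}tR_t(\theta)\le b_t+\frac{n_t}4+\frac{T_0}{6\sqrt D}\le b_t+\frac{n_t}4+\frac\tau8 .$$
Let $\phi_t$ be the last block of the learner's model. Combining this with (3),
$$t\,\mathbb E\,\mathcal E_t\ge\frac34n_t-n_t\,\mathbb E\langle A^\top z,\phi_t\rangle-\frac\tau8.\tag{4}$$

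### C.3 Bounding the correlation

Let $\delta>0$ be a small constant and $J=\lceil BT/(\delta N)\rceil$. In every run, at most $\delta N$ phases use more than $J$ probes. Let $o$ denote the probability that a given phase does so. Then $o$ averages to at most $\delta$ over the phases.

Since $N\ge T/(8\tau)$, we have $J\le2BT$ for large $K$, and
$$J\log T=O\Big(\frac{BT\log T}{\delta\sqrt k}\Big)=O\Big(\frac k{\delta K}\Big),\qquad m\log T\le\frac kK .$$

Apply Lemma 1 at the start of a phase. Bob holds $A$, Alice holds the vector $z$ of this phase, and the vectors of all other phases are public coins. Alice sends $O(J\log T)$ bits and Bob sends $O((J+m)D\log T)$ bits.

For a step $t$ of the phase, Alice outputs her simulated $\phi_t$, or zero if she runs out of probes first. Her output has norm at most 3, and it differs from $\phi_t$ with probability at most $o+1/T$. Lemma 5, Cauchy–Schwarz and $\mathbb E\|A^\top z\|^2=1$ give
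$$\mathbb E\langle A^\top z,\phi_t\rangle\le O\big((\delta K)^{-1/2}\big)+6\sqrt{o+1/T}.$$

Choose $\delta$ small, then $K$ large, then $C$ large. By concavity, the right side averages to at most $1/8$ over the phases. Within each phase, $n_t$ averages to $\tau/2$. By (4), the average of $t\,\mathbb E\,\mathcal E_t$ over all phase steps is at least
$$\frac{3\tau}8-\frac\tau8-\frac\tau8=\frac\tau8 .$$
There are at least $T/4$ such steps, and $\mathcal E_t\ge0$ at all others. Hence
$$\frac1T\sum_{T/2<t\le T}\mathbb E\,\mathcal E_t\ge\frac\tau{32T}=\Omega(k^{-1/2}).$$
Some fixed choice of $A$ and the phase vectors attains this average. ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Theorem 3

Condition on the data, and let $\hat R_s$ be the average loss on the first $s$ examples. Losses lie in $[0,4]$, so $|\hat R_s-\hat R_t|\le4(t-s)/t$ for $s\le t$.

Fix $t$, let $u$ minimize $\hat R_t$ over $\Theta$, and put $N=Bt$. Let $\theta^{(n)}$ be the iterate at which the $n$-th subgradient is taken, and let $s(n)$ be its time step. Let $\Delta_n=\mathbb E\|\theta^{(n)}-u\|^2\le36$. The usual expansion of a projected subgradient step gives
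$$\mathbb E\big[\hat R_{s(n)}(\theta^{(n)})-\hat R_{s(n)}(u)\big]\le\frac{\Delta_n-\Delta_{n+1}}{2\eta}+\frac\eta2 .$$

The moving average gives weight $\omega_n=\eta^2\gamma^{N-n}$ to $\theta^{(n)}$, and weight $\gamma^N\le1/(\eta^2N)$ to the origin. The $\omega_n$ are nondecreasing, so summation by parts gives $\sum_n\omega_n(\Delta_n-\Delta_{n+1})\le36\eta^2$.

Also $t-s(n)\le(N-n)/B$ and $\sum_n\omega_n(N-n)\le\eta^{-2}$. By convexity,
$$\mathbb E\,\hat R_t(\theta^{MA})-\hat R_t(u)\le19\eta+\frac{12}{\eta^2Bt}=O(\eta)\qquad(t\ge T/2).$$
Rounding vectors to accuracy $T^{-10}$ changes this bound by $O(1/T)$.

Symmetrization and contraction apply to independent, non-identically distributed examples (Ledoux & Talagrand, 1991). For a 1-Lipschitz loss of a bounded linear model, they give $\mathbb E\sup_\Theta|\hat R_t-R_t|=O(t^{-1/2})$. This is $O(\eta)$ because $B\le\sqrt T$. ∎

### D.2 Proof of Theorem 4

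**One epoch.** Suppose that the epoch starts with $s$ stored examples. Use the random string to specify $N$ independent uniform indices in $[s]$, where $N\le T^{O(1)}$. The indices can be regenerated, so a pass over this sample costs $N$ probes.

Maintain a list of accepted hypotheses. Give each sampled example weight $2^{-a}$, where $a$ is the number of accepted hypotheses that classify it correctly. An *attempt* takes two passes.

1. Draw $O(v)$ independent examples in proportion to these weights, using weighted reservoir sampling. Take a canonical member of $\mathcal H$ consistent with them.
2. Accept this hypothesis if its weighted error is at most $1/4$.

For any realizable distribution, a sample of size $O(v)$ ensures, with probability at least $1/2$, that every consistent hypothesis has error at most $1/4$ (Blumer et al., 1989). So each attempt succeeds with probability at least $1/2$.

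An acceptance multiplies the total weight by at most $5/8$. After $j$ acceptances, an example without a correct strict majority has weight at least $2^{-j/2}$. Since $5/8<2^{-1/2}$, the majority vote fits the whole sample after $O(\log N)$ acceptances. With probability at least $1-1/T$, this takes $O(\log T)$ attempts. We stop after that many, so an epoch uses $O(N\log T)$ probes.

The vote is described by a sequence of at most $\kappa=O(v\log T)$ examples, which the learner keeps in its workspace.

**Generalization.** We use a compression argument (Littlestone & Warmuth, 1986). Fix one of the at most $T^{\kappa+1}$ index sequences, and condition on its examples. They determine a vote $f$.

Suppose that $R_s(f)>\varepsilon\ge2\kappa/s$. The other stored examples are independent, and $f$ makes at least $\varepsilon s/2$ mistakes on them in expectation. By the Chernoff bound, it makes at least $\varepsilon s/4$ mistakes, except with probability $e^{-\varepsilon s/16}$. The $N$ sampled indices miss all these mistakes with probability at most $e^{-\varepsilon N/4}$.

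A union bound over the sequences shows that the output of the epoch satisfies
$$\mathbb E\,R_s(f)=O\Big(\frac{v\log^2T}{\min(N,s)}+\frac1T\Big).\tag{5}$$

**Scheduling.** Take $N=\lceil\sqrt{vBT}\rceil\le T$. An epoch then fits in $\tau=O(N\log T/B)$ steps. If $\tau>T/8$, the claimed bound is trivial.

Otherwise, the predictor deployed at a step $t\ge T/2$ was trained on $s\ge t-2\tau\ge T/4$ examples. It satisfies $R_t(f)\le R_s(f)+2\tau/t$. Combining this with (5) proves the theorem. ∎

### D.3 The offline rates

An offline learner starts with all $T$ examples in storage. For classification, one epoch with $N=\Theta(T/\log T)$ uses at most $T$ probes, and (5) gives error $O(v\log^3T/T)$.

For linear models, run $T$ projected SGD steps on $\hat R_T$ with $\eta=T^{-1/2}$, and average the iterates uniformly. The one-step inequality in Appx. D.1 telescopes. Together with the uniform convergence bound there, it gives excess loss $O(T^{-1/2})$.
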